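# COMPRESSED GRADIENT METHODS FOR HIGH-DIMENSIONAL QUADRATICS WITH A CONSTANT NUMBER OF MEMORY BITS PER COORDINATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error compensation removes the condition number $\kappa$ from the residual error of quantized gradient descent. However, $\kappa$ returns in the memory, since the stored error needs about $\log\kappa$ bits per coordinate. We prove that this cost is avoidable. For strongly convex quadratics in dimension $d$, the rounding quantizer and any $\delta\in(0,1/2]$, we construct a randomized nonlinear compensator with $O(d/\delta^2)+\operatorname{polylog}\kappa$ bits of memory, seed included, plus an epoch counter. It uses exact gradients at the quantized iterates and bounds on the spectrum and on the initial error, but not the Hessian. With high probability, its error is at most four times the best residual that the quantizer permits, plus a term that halves every $\kappa^{1/2+\delta}\operatorname{polylog}\kappa$ iterations. A similar guarantee holds with incremental gradients. The constants are very large, so the result settles what is possible and does not give a practical method.

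*Index Terms*— Error compensation, quantization, memory-constrained optimization, quadratic optimization, incremental gradient methods.

## 1. INTRODUCTION

When gradients are rounded before they are applied, small gradients are lost, and on an ill-conditioned problem the iterates can stop far from the solution. Error compensation repairs this by remembering what was rounded away [1, 2]. Khirirat, Magnússon and Johansson [3, 4] quantified the benefit: on quadratics, a Hessian-aided memory divides the residual error by $\kappa$. Later work covers momentum [5], stochastic gradients [6] and tight worst-case rates [7].

These analyses treat the memory as a real vector. Its size matters in large models, and several methods compress it [8, 9], but they do not retain a residual that is free of $\kappa$. The obstacle is that a flat direction contributes only a fraction $1/\kappa$ of a quantization step per iteration, which seems to require $\log\kappa$ digits in every coordinate. The same word length appears in low-precision training with bit centering [10].

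The theory of memory-constrained optimization [11, 12] studies the range between $d$ and $d^2$ words of logarithmic length. Linear-space solvers for general linear systems also use such words [13]. Storage of $O(d)$ bits is known for discretized elliptic equations, where a multigrid hierarchy is available [14]. We know of no earlier method for general quadratics that combines a $\kappa$-free residual, $O(d)$ bits of memory and an iteration count polynomial in $\kappa$.

This paper gives such a method when $d$ is at least polylogarithmic in $\kappa$, and its iteration count is nearly optimal. After a random change of basis, block elimination splits the problem into subproblems whose dimensions add up to $d$ and whose condition numbers multiply to about $\kappa$. When their solvers are nested, memories add and running times multiply. We recurse until the condition numbers are constant, so that a constant word length suffices. The high-precision vectors that connect the subproblems are recomputed in small pieces whenever they are needed.

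Several ingredients are known. Nested optimization over blocks of variables saves memory in [12], and random bases are used to reveal rank in [15]. Recomputation in place of storage goes back to [16], and recursive iterative refinement to [17]. Our contribution is a recursion that combines them while losing only a constant factor in memory and an arbitrarily small power of $\kappa$ in time.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}(M)$ for the smallest of the $\min(s,t)$ singular values of an $s\times t$ matrix. Logarithms are binary unless written $\ln$. The constant $C$, and those hidden in $O(\cdot)$, are absolute and may change from line to line.

## 2. COMPRESSION

**Definition 1.** The *rounding quantizer* $Q$ maps each coordinate to the nearest multiple of $\Delta>0$. Its accuracy is $\epsilon=\Delta\sqrt d/2$, so $\|Q(z)-z\|\le\epsilon$.

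**Definition 2.** A *compensator with $S$ bits* is a pair of maps $(\varphi,\psi)$ that generates

$$x_{k+1}=x_k-\gamma Q\big(\nabla f(x_k)+\varphi(m_k,\nabla f(x_k))\big),\qquad m_{k+1}=\psi(m_k,\nabla f(x_k)),\tag{1}$$

where $m_k\in\{0,1\}^S$. The maps may depend on the stated problem parameters, but not on $f$ or $k$. The compensator is *randomized* if $m_0$ contains random bits.

As in [11], we count the bits carried from one gradient evaluation to the next. This includes all counters and random bits. The compensator does not see $x_k$. Since $\varphi$ may be nonlinear, it can choose the quantizer input freely.

The iterates of (1) lie on $x_0+\gamma\Delta\mathbb Z^d$, whose covering radius is $\gamma\epsilon$. Hence no compensator, whatever its memory, has a worst-case residual below $\gamma\epsilon$.

## 3. COMPRESSED GD

Consider

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\tfrac12x^TAx+b^Tx,\qquad \mu I\preceq A\preceq LI,\tag{2}$$

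with $\mu>0$, $\kappa=L/\mu\ge2$ and solution $x^\star$. For $\gamma=1/L$, it is shown in [3] that

$$\|x_k-x^\star\|\le(1-1/\kappa)^k\|x_0-x^\star\|+e.$$

Here $e=\kappa\gamma\epsilon$ without memory. One gets $e=\gamma\epsilon$ when $m_k$ is the exact quantization error and $\varphi=(I-\gamma A)m_k$.

This gain does not survive truncation of the memory. Suppose that $m_k$ is rounded to the nearest multiple of $2^{-j}\Delta$ and that $A\mathbf 1=\mu\mathbf 1$. Start from $m_0=0$ and $x_0=x^\star+t\mathbf 1$ with $0<\mu t<2^{-j-1}\Delta$. Then neither the iterate nor the memory ever changes. The error can thus approach $2^{-j}\kappa\gamma\epsilon$, and a residual of $O(\gamma\epsilon)$ requires $j\ge\log\kappa-O(1)$.

Our main result removes this requirement.

**Theorem 1.** *Let $\delta\in(0,1/2]$ and $\gamma,\Delta,D>0$. There is a randomized compensator with*

$$S\le C\Big(\frac d{\delta^2}+(\log\kappa)^C+\log\log\Big(4+\frac D{\gamma\epsilon}\Big)\Big)$$

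*bits and the following property. For each $A$ as in (2), with probability at least $1-1/(d\kappa)$, the iterates of (1) satisfy*

$$\|x_k-x^\star\|\le2^{1-\lfloor k/T\rfloor}D+4\gamma\epsilon,\qquad T=C\kappa^{1/2+\delta}(\log\kappa)^C,$$

*simultaneously for all $k$, all $b$ and all $x_0$ with $\|x_0-x^\star\|\le D$.*

For fixed $\delta$ and large $d$, the memory is a constant number of bits per coordinate. The bound holds at every iterate, and the residual is within a factor of four of the optimum. For fixed $\delta<1/2$ and large $\kappa$, the convergence is also faster than in [3]. The exponent of $\kappa$ cannot go below $1/2$ in high dimension, even for randomized methods with unlimited memory and no quantization [18].

## 4. COMPRESSED IGM

Now let $f=\sum_{i=1}^Kf_i$ satisfy (2), where each $f_i$ is a convex quadratic. In the incremental gradient method (IGM), step $i$ of cycle $k$ applies (1) to the iterate $x_k^i$, with $\nabla f_i(x_k^i)$ in place of the full gradient. The memory is passed from each step to the next.

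**Theorem 2.** *Assume that $\|\nabla f_i(x^\star)\|\le\sigma$ for a known $\sigma$, and put*

$$q=\Big\lceil\log\Big(2K\Big(1+\frac{\sigma}{L\gamma\epsilon}\Big)\Big)\Big\rceil .$$

*Under the hypotheses of Theorem 1, and with the same probability, a compensator with $O(q)$ additional bits achieves*

$$\|x_k^i-x^\star\|\le2^{1-\lfloor k/(qT)\rfloor}D+4\gamma\epsilon\qquad\text{for all }k,i.$$

The corresponding bound in [3] requires every component to be strongly convex, and its residual contains a term proportional to $\sigma$. Here only the sum must be strongly convex, and $\sigma$ enters only through the logarithm $q$. The method achieves this by holding the iterate still while it sums a small part of the gradient.

## 5. PROOFS

### 5.1. A solver with linear memory

Let $B\ge1$. A vector in $\mathbb R^t$ of norm at most $2^B$ can be stored with error at most $2^{-B}$ in $O(tB)$ bits. To do so, round its entries toward zero on a dyadic grid with spacing between $2^{-B-1}/\sqrt t$ and $2^{-B}/\sqrt t$. Write the resulting integers in a self-delimiting code, and use concavity of the logarithm. We call this storage at *precision $B$*.

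A *routine* $F$ reads a vector $v$ stored by its caller and *streams* a vector $F(v)$. This means that it hands over the coordinates one at a time, and the caller keeps what it wants. Routines are deterministic once the seed is fixed, so a repeated call produces exactly the same vector. We say that $F$ is *$\eta$-accurate for $M$* if

$$\|F(v)-Mv\|\le\eta\qquad\text{whenever }\|v\|\le1.$$

If $\|v\|>1$, a routine streams zero. A stored vector that leaves its prescribed range is replaced by zero. Our resource bounds therefore hold even when an accuracy assumption fails.

Below, $a$ and $\ell_*$ are large absolute constants, chosen in that order.

**Definition 3.** An *$(n,\ell)$-solver* is a routine on $\mathbb R^n$ that may call another routine, its oracle. Let $2^{-\ell}I\preceq A\preceq I$. The solver is *correct for $A$* if it is $2^{-\ell}$-accurate for $A^{-1}$ whenever its oracle is $2^{-a\ell}$-accurate for $A$. Its *cost* is the number of oracle calls. Its *space* excludes its input and the oracle's memory.

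**Theorem 3.** *Let $\delta\in(0,1/2]$, let $\ell\ge\ell_*$ be an integer, and put $N=d2^\ell$. There is a randomized $(d,\ell)$-solver with cost $O(\ell2^{(1/2+\delta)\ell})$ and space $O(d/\delta^2)+(\log N)^{O(1)}$, seed included. For each $A$ with $2^{-\ell}I\preceq A\preceq I$, it is correct with probability at least $1-1/N$.*

For large $\ell$ and $d$, this is less space than is needed to store the answer. In the proof, $N$ is fixed, while $n$ and $\ell$ vary with the recursion. Each running routine may keep $O(1)$ scalars of $O(\log N)$ bits, which we count at the end.

The base case is the accelerated gradient method [19].

**Lemma 1 (Direct solver).** *For $\ell\ge5$ there is an $(n,\ell)$-solver with cost $O(\ell2^{\ell/2})$ and space $O(n\ell)$ that is correct for every $A$. It needs only oracle accuracy $2^{-4\ell}$.*

*Proof.* Let $\theta=2^{-\ell/2}$, $\beta=(1-\theta)/(1+\theta)$ and $y_0=y_{-1}=0$. Iterate

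$$y_{t+1}=(I-A)\big(y_t+\beta(y_t-y_{t-1})\big)+v+e_t,$$

where $e_t$ collects the oracle error and the errors from storage at precision $4\ell$. For each eigenvalue $\lambda\in[\theta^2,1]$, both characteristic roots have modulus $\sqrt{(1-\lambda)\beta}\le1-\theta$. Hence

$$y_t=\sum_{s<t}\Phi_s(v+e_{t-1-s}),\qquad\|\Phi_s\|\le(s+1)(1-\theta)^s,\qquad\sum_{s\ge0}\Phi_s=A^{-1},$$

and $\sum_s\|\Phi_s\|\le2^\ell$.

By induction, $\|y_t\|\le2^{\ell+1}$ and $\|e_t\|\le2^{4-3\ell}$, where the oracle input is scaled by $2^{-\ell-3}$. The accumulated error is at most $2^{4-2\ell}\le2^{-\ell-1}$. After $O(\ell/\theta)$ steps, the tail of the series is also at most $2^{-\ell-1}$. ∎

### 5.2. Computing without storing

Fix $n$ and $\ell\ge\ell_*$, and put

$$p=\ell^3,\qquad g=\lceil n/p\rceil,\qquad B=4a\ell .$$

Cut each vector of dimension at most $n$ into at most $p$ *blocks* of at most $g$ coordinates. One block takes $O(\ell g)$ bits at precision $B$. A routine has *order $t$* if it is $2^{-t\ell}$-accurate.

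The sum of two streamable vectors can be streamed block by block, with $p$ runs of each source. To apply a routine $F$ to a streamable vector $y$ with $\|y\|\le R$, we use

$$F\circ y=R\sum_iF\big(y^{(i)}/R\big),\tag{3}$$

where $y^{(i)}$ is block $i$ of $y$, padded with zeros. For each output block and each $i$, we first regenerate $y$ and store $y^{(i)}/R$. We then run $F$ and accumulate the output block. This takes at most $p^2$ runs of each routine and two stored blocks. *The two routines are never running at the same time.* If $F$ is $\eta$-accurate for $M$, then

$$\|F\circ y-My\|\le pR\eta+pR(\|M\|+p)2^{-B}.\tag{4}$$

**Lemma 2.** *Fix an expression formed by sums and products of matrices of norm at most $2^{2\ell}$. There is a constant $c$, depending only on the form of the expression, with the following property. If each matrix has a routine of order $t\in[c,a]$, then the expression has a routine of order $t-c$. It makes $p^{O(1)}$ calls, one at a time, and stores $O(1)$ blocks.*

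*Proof.* Suppose that $F_1,F_2$ have order $t$ for $M_1,M_2$, whose norms are at most $2^{c'\ell}$. Apply (4) to $F_1\circ F_2(v)$ with $R=2^{c'\ell+1}$. Since $\ell$ is large, this gives order $t-c'-1$ for $M_1M_2$. A sum loses at most one order. Now use induction on the expression. ∎

**Lemma 3 (Refinement).** *Let $2^{-2\ell}I\preceq M\preceq I$, and let $F$ have order $t\in[5,a]$ for $M$. Suppose that a routine $Y$ satisfies $\|MY(v)-v\|\le1/(8p)$ for $\|v\|\le1$. Then $M^{-1}$ has a routine of order $t-5$. It makes $p^{O(\log\ell)}$ calls to $F$ and $Y$, one at a time, and stores $O(\log\ell)$ blocks.*

*Proof.* Put $\tau=4p2^{(2-t)\ell}$, $Y_0=Y$ and $\rho_0=1/(8p)$. Suppose that $Y_i$ has residual at most $\rho_i\in[4\tau,\rho_0]$ on the unit ball.

The vector $y=Y_i(v)$ has norm at most $2^{2\ell+1}$. By (4), the streamed vector $r=v-F\circ y$ is within $\tau$ of $v-My$. In particular, $\|r\|\le2\rho_i$. Define

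$$Y_{i+1}(v)=y+Y_i\circ r,$$

using $R=2\rho_i$ in (3). Every regeneration of $y$ gives the same vector, so

$$\|v-MY_{i+1}(v)\|\le\tau+pR\rho_i+\tau\le\rho_{i+1}:=\max\{4p\rho_i^2,\,4\tau\}.$$

The second $\tau$ covers the rounding of blocks.

The quantity $4p\rho_i$ starts at $1/2$ and is squared until $\rho_i=4\tau$. This takes $O(\log\ell)$ steps, after which the error is at most $2^{2\ell}\cdot4\tau\le2^{(5-t)\ell}$. Each step multiplies the number of calls by $p^{O(1)}$ and adds $O(1)$ blocks. ∎

### 5.3. Splitting the spectrum

Let $n_0=(\log N)^{C_0}$ for a sufficiently large absolute constant $C_0$. In this subsection, $n_0<n\le N$ and $\ell_*\le\ell\le\log N$. We write $U_s$ for the first $s$ columns of $U$.

**Lemma 4.** *There are a number $\chi=O(p)$ and a random $n\times n$ matrix $U$, whose entries are computable from a seed of $(\log N)^{O(1)}$ bits in that much space, such that each of the following events has probability at least $1-N^{-10}$:*

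1. *$\|U-I\|\le1/2$.*
2. *$\sigma_{\min}(V^TU_s)\ge1/\chi$, for any fixed $s$ and any fixed $V$ with $s+g$ or $s-g$ orthonormal columns.*

*Proof.* We take $U=I+G$. The Gaussian step follows [20, 21]. Reducing independence by matching moments is standard; see, e.g., [22].

*Gaussian entries.* Let $G$ have independent $\mathcal N(0,\tau^2)$ entries, where $\tau$ is a sufficiently small dyadic number of order $n^{-1/2}$. After a possible transposition, $M=V^TU_s$ is a $(t+g)\times t$ matrix with $t+g\le n$. It equals a fixed matrix plus independent $\mathcal N(0,\tau^2)$ entries.

Let $\zeta\in\mathbb R^t$ be an independent standard Gaussian vector, and put $X^2=\zeta^T(M^TM)^{-1}\zeta$. Conditioning on $M$ and keeping only the bottom singular vector gives

$$\mathbb EX^g\ge(\sqrt g/C)^g\,\mathbb E\,\sigma_{\min}(M)^{-g}.$$

Now condition on $\zeta$ and rotate it onto the first axis. Then $X=\|\zeta\|/\varrho$, where $\varrho$ is the distance from the first column to the span of the others. Given those columns, $\varrho$ is the norm of a shifted Gaussian vector in dimension $g+1$. A shift can only reduce the Gaussian measure of a centered ball, so $\mathbb E\varrho^{-g}\le(C/(\tau\sqrt g))^g$. Also, $\mathbb E\|\zeta\|^g\le n^{g/2}$. Therefore

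$$\mathbb E\,\sigma_{\min}(M)^{-g}\le(Cn/g)^g\le(Cp)^g.$$

By Markov's inequality, there is $\chi_0=O(p)$, with $\chi_0\ge1$, such that $\sigma_{\min}(M)\ge2/\chi_0$ except with probability $2^{-g}\le N^{-17}$.

*Finite entries.* Divide the line into $2^w$ intervals of equal standard Gaussian mass, with $w=O(\log N)$. Replace each standard Gaussian by a $w$-digit approximation, no larger in modulus, of the endpoint of its interval that is nearer to zero. For a suitable $w$, each variable changes by at most $N^{-3}$, except with probability $N^{-20}$. Hence $\sigma_{\min}(M)\ge1/\chi_0$ except with probability $N^{-16}$.

The new variables are symmetric and dominated in modulus by Gaussians. An $n\times n$ matrix of such independent variables has norm $O(\sqrt n)$ except with probability $2e^{-n}$ [23, Theorem 4.4.5]. Thus $\|G\|\le1/4$ except with that probability. We always have $\|G\|\le N^2$.

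*A short seed.* Let $r=\lceil32\chi_0^2\ln N\rceil$ and $Z=\operatorname{tr}(I-M^TM/4)^{2r}\ge0$. Splitting according to the two exceptional events gives

$$\mathbb EZ\le ne^{-r/(2\chi_0^2)}+nN^{-16}+2e^{-n}N^{O(r)}\le3N^{-15}.$$

Here we used $n>n_0$. In the same way, $\mathbb E\operatorname{tr}(G^TG)^r\le2n16^{-r}$.

Both traces are polynomials of degree at most $4r$ in the entries. Their expectations are unchanged if the underlying $w$-bit strings are only $4r$-wise independent. We obtain such strings by evaluating a random polynomial of degree less than $4r$ over $\mathbb F_{2^w}$.

If $\sigma_{\min}(M)<1/(4\chi_0)$, then $Z\ge N^{-3}$. If $\|G\|>1/2$, then the second trace exceeds $4^{-r}$. Markov's inequality proves both claims with $\chi=4\chi_0$. ∎

Given $2^{-\ell}I\preceq A\preceq I$, put $H_1=U^TAU/4$. Two cuts $0\le s_1\le s_2\le n$ divide the coordinates into three consecutive groups of sizes $n_1,n_2,n_3$. Block elimination defines

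$$H_i=\begin{pmatrix}P_i&C_i\\C_i^T&E_i\end{pmatrix},\qquad H_{i+1}=E_i-C_i^TP_i^{-1}C_i\quad(i=1,2),\qquad P_3=H_3,\tag{5}$$

where $P_i$ is $n_i\times n_i$. Empty groups are skipped.

A *plan* consists of cuts that are multiples of $g$ or equal to $n$, integers $\ell_1,\ell_2,\ell_3\ge\sqrt\ell$, and powers of two $\alpha_1,\alpha_2,\alpha_3\in[2^{-\ell},2^\ell]$, such that

$$\ell_1+\ell_2+\ell_3\le\ell+4\sqrt\ell,\qquad\ell_1,\ell_3\le2\ell/3,\qquad n_2\le2\ell g.\tag{6}$$

There are $\ell^{O(1)}$ plans. A plan is *valid* if $\|U-I\|\le1/2$ and $2^{-\ell_i}I\preceq P_i/\alpha_i\preceq I$ for each $i$.

**Lemma 5.** *For each $A$ there is a plan, determined by its spectrum, that is valid with probability at least $1-(2p+1)N^{-10}$.*

*Proof.* Order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$. Set $\lambda_i=1$ for $i\le0$ and $\lambda_i=2^{-\ell}$ for $i>n$. For $j\in\mathbb Z$, let $\nu_j=\lambda_{jg}$, and let $s(j)$ be $jg$ clipped to $[0,n]$.

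Assume the first event of Lemma 4. Assume also the second event for each $s=jg\in[1,n]$, with $V$ formed by the top $s\pm g$ eigenvectors whenever $1\le s\pm g\le n$. We claim that:

- **(a)** the leading block of $H_1$ of size $s(j)$ is at least $\nu_{j+1}I/(4\chi^2)$;
- **(b)** its Schur complement is at most $4\chi^2\nu_{j-1}I$.

Since $2^{-\ell-4}I\preceq H_1\preceq I$, claim (a) is immediate if $(j+1)g>n$, and (b) is immediate if $j\le1$. Empty matrices need no proof. In the remaining cases, $s=jg$.

For (a), take the top $s+g$ eigenvectors and use $A\succeq\nu_{j+1}VV^T$. For (b), take the top $s-g$ eigenvectors and write $U=(U_s\ U')$. Given $y$, set

$$z=U'y-U_s(V^TU_s)^\dagger V^TU'y .$$

Then $V^Tz=0$ and $\|z\|\le4\chi\|y\|$. The Schur complement minimizes the quadratic form over the leading variables. Its value at $y$ is therefore at most $z^TAz/4\le4\chi^2\nu_{j-1}\|y\|^2$.

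Call $j$ *flat* if $\nu_{j-1}\le2\nu_{j+1}$. Because $\prod_j\nu_{j-1}/\nu_{j+1}=2^{2\ell}$, fewer than $2\ell$ indices are not flat. Let $j_1$ be the last flat index with $\nu_{j_1}\ge2^{-\ell/2}$, and let $j_2$ be the next flat index. Then $j_2-j_1\le2\ell$. Choose the cuts $s(j_1),s(j_2)$, and put

$$(\theta_0,\theta_1,\theta_2,\theta_3)=(1,\ \nu_{j_1},\ \nu_{j_2},\ 2^{-\ell}).$$

Taking a principal submatrix or a Schur complement cannot enlarge the spectral interval of a positive definite matrix. Hence (a), (b) and flatness give

$$\frac{\theta_i}{8\chi^2}I\preceq P_i\preceq8\chi^2\theta_{i-1}I .$$

Take $\alpha_i\in[8\chi^2\theta_{i-1},16\chi^2\theta_{i-1})$ and $\ell_i=\lceil\log(\theta_{i-1}/\theta_i)\rceil+\lceil\sqrt\ell\,\rceil$. The plan is valid because $2^{\sqrt\ell}\ge128\chi^4$. Finally, (6) holds because the logarithms telescope to $\ell$ and $\theta_1\ge2^{-\ell/2}>\theta_2$. ∎

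### 5.4. Proof of Theorem 3

Let $\ell_0=\max\{\ell_*,(31/\delta)^2\}$. If $\ell\le\ell_0$ or $n\le n_0$, we use the direct solver. Otherwise we proceed as follows, with an independent seed for $U$ at each depth of the recursion.

*Construction for one plan.* Multiplication by $U$ or $U^T$, restriction to a group and padding with zeros all have exact routines that make no oracle calls. Lemma 2 therefore gives a routine $O_1$ for $H_1$. For $i=1,2,3$, do the following.

1. Restrict and scale $O_i$ to obtain an oracle for $P_i/\alpha_i$. Attach it to an $(n_i,\ell_i)$-solver $\Sigma_i$. Use the present construction for $i=1,3$, and the direct solver for $i=2$.
2. Apply Lemma 3 with $M=P_i$ and $Y=\Sigma_i/\alpha_i$. This gives a routine $R_i$ for $P_i^{-1}$.
3. If $i<3$, apply Lemma 2 to (5) to obtain a routine $O_{i+1}$ for $H_{i+1}$.

Finally, apply Lemma 2 to the identities

$$H_i^{-1}=\begin{pmatrix}P_i^{-1}&0\\0&0\end{pmatrix}+W_iH_{i+1}^{-1}W_i^T,\qquad W_i=\begin{pmatrix}-P_i^{-1}C_i\\I\end{pmatrix},\qquad A^{-1}=\tfrac14UH_1^{-1}U^T.$$

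*Accuracy.* Suppose that the plan is valid and that $\Sigma_1,\Sigma_3$ are correct for their matrices. The construction uses Lemmas 2 and 3 a fixed number of times. Their total loss of order is an absolute constant $c$ that does not depend on $a$. We fix $a=3c+12$.

Proceeding in the order $i=1,2,3$, the oracle of $\Sigma_i$ has order at least $a-c-1$. By (6),

$$(a-c-1)\ell\ge a\ell_i\quad(i=1,3),\qquad(a-c-1)\ell\ge4\ell_2 .$$

Each $\Sigma_i$ thus receives the accuracy it needs. Its residual is at most $2^{-\ell_i}\le2^{-\sqrt\ell}\le1/(8p)$, as Lemma 3 requires. The final routine has order $a-c$ for $A^{-1}$.

*Selecting a plan.* The spectrum is unknown, so on input $v$ we try all plans in a fixed order. For each resulting vector $y$, we test whether

$$\|y\|\le2^{\ell+1}\qquad\text{and}\qquad\|v-F\circ y\|\le2^{-3\ell},$$

where $F$ is the oracle for $A$. Both norms are accumulated from streams. We stream the first $y$ that passes, or zero if none does.

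By (4), a vector that passes has residual at most $2^{-2\ell}$, and hence error at most $2^{-\ell}$. The vector from a valid plan with correct subsolvers does pass.

*Probability.* Follow the plans of Lemma 5 down the recursion. By (6), the resulting binary tree has depth at most $\log_{3/2}\ell$, so it has $O(\ell^2)$ nodes. The exact matrix at a node depends only on $A$ and on seeds of smaller depth. Lemma 5 therefore applies conditionally at each node. A union bound gives failure probability at most $1/N$. This event does not depend on the input vector or on the oracle's errors.

*Cost.* Let $T_i$ be the cost of $\Sigma_i$. A call to $R_i$ or $O_{i+1}$ makes at most $p^{O(\log\ell)}T_i$ calls to $O_i$. Including the search over plans, the total cost $T_*$ satisfies

$$\log T_*\le\max_{\text{plans}}\sum_{i=1}^3\log T_i+O(\log^2\ell).$$

Put $\omega(\ell)=\frac12+\delta-25/\sqrt\ell$. We show by induction that every recursive solver has $\log T_*\le\omega(\ell)\ell$.

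Since $\ell>\ell_0$, we have $\frac12\le\omega(2\ell/3)\le1$. By induction or by Lemma 1, each subsolver satisfies $\log T_i\le\omega(2\ell/3)\ell_i+O(\log\ell)$. Then (6) gives

$$\log T_*\le\omega(2\ell/3)\,\ell+5\sqrt\ell\le\omega(\ell)\,\ell,$$

because $25(\sqrt{3/2}-1)>5$. Together with Lemma 1, this proves the cost bound.

*Space.* While $\Sigma_i$ is running, its oracle can start only those $\Sigma_j$ with $j<i$. Lemmas 2 and 3 make their calls one at a time. Hence at most one copy of each $\Sigma_i$ is active. Apart from $\Sigma_1$ and $\Sigma_3$, a recursive solver uses

$$O(n_2\ell_2)+O(\ell g\log\ell)=O(\ell^2g)=O(n/\ell)$$

bits.

The active solvers form a tree in which the dimensions of the children sum to at most that of the parent. Along a path of recursive solvers, $\ell$ decreases geometrically and exceeds $\ell_0$. The terms $O(n/\ell)$ therefore sum to $O(d)$. Leaves with $\ell\le\ell_0$ use $O(d\ell_0)=O(d/\delta^2)$ bits in total. Leaves with $n\le n_0$, seeds and scalars together use $(\log N)^{O(1)}$ bits. ∎

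### 5.5. Proof of Theorem 1

Let $\ell=\max\{\ell_*,\lceil\log\kappa\rceil\}$, $\bar A=A/L$ and $h=\gamma\Delta$, so that $h\sqrt d=2\gamma\epsilon$. Define $p,g,B$ with $n=d$. Assume that the solver $\Sigma$ of Theorem 3 is correct for $\bar A$. By choosing the quantizer input, the compensator can move the iterate by any vector in $h\mathbb Z^d$.

The method runs in epochs. Epoch $t$ starts at a point $z$ with

$$\|z-x^\star\|\le2^{-t}D+2\gamma\epsilon.\tag{7}$$

Let $J$ be the largest power of two not exceeding $\max\{1,2^{-t}D/(h\sqrt d)\}$. Then $\|z-x^\star\|\le R:=3Jh\sqrt d$. The epoch counter is frozen once $J=1$, so it needs $O(\log\log(4+D/(\gamma\epsilon)))$ bits.

*The oracle.* Let $w$ be the largest power of two not exceeding $\sqrt g$. For each block of a stored vector $v$ with $\|v\|\le1$, the binary expansion gives

$$wv^{(i)}=\sum_{j=0}^B2^{-j}u_j+r,\qquad\|r\|\le2^{-B}\sqrt g .$$

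Here $u_0$ is the integer part, taken toward zero, and the other $u_j$ have entries in $\{0,\pm1\}$. Thus $\|u_j\|\le\sqrt g$ for all $j$. Moreover,

$$\frac{\bar Au_j}{w}=\frac{\nabla f(z+Jhu_j)-\nabla f(z)}{JhLw}.\tag{8}$$

Each normalized gradient in (8) has norm at most $4\sqrt d/w\le8\sqrt p$, so its blocks fit at precision $B$.

For each output block and each pair $(i,j)$, the compensator reads that block at $z$, moves to $z+Jhu_j$, reads it again, and returns. Summing the readings gives a routine for $\bar A$. It takes $O(p^2B)$ iterations, stores $O(1)$ blocks, and has error $\ell^{O(1)}2^{-B}\le2^{-a\ell}$. Since $z$ and $J$ are fixed during the epoch, repeated calls give identical outputs.

*The update.* The vector $v=\nabla f(z)/(LR)$ has norm at most one. Its blocks can be read whenever the iterate is at $z$, and $\bar A^{-1}v=(z-x^\star)/R$. By (4), $\Sigma\circ v$ approximates this vector within $1/12$. We store it with a further error of at most $1/12$, which takes $O(d)$ bits, and call the result $y$.

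The epoch ends by moving to $z^+=z-\gamma Q(Ry/\gamma)$. Then

$$\|z^+-x^\star\|\le R/6+\gamma\epsilon\le\max\{\gamma\epsilon,2^{-t-1}D\}+\gamma\epsilon,$$

which proves (7) for the next epoch.

Every iterate of epoch $t$ is within $Jh\sqrt g\le\max\{2\gamma\epsilon,2^{-t}D\}$ of $z$. It is therefore within $2^{1-t}D+4\gamma\epsilon$ of $x^\star$. An epoch lasts at most $\ell^{O(1)}2^{(1/2+\delta)\ell}\le T$ iterations. Finally, $(\log N)^{O(1)}=O(d+(\log\kappa)^{O(1)})$, which gives the memory bound. ∎

### 5.6. Proof of Theorem 2

Each iteration above needs at most one block of a normalized gradient. We simulate it by $q$ cycles, during which the quantizer input is zero except at the last step.

Split the block into at most $q$ pieces of at most $\lceil g/q\rceil$ coordinates. Sum one piece in each cycle, at precision $B+2q$. Convexity of the components implies that every partial sum of component gradients has norm at most $K\sigma+L\|x-x^\star\|$. After normalization, this is at most $8\sqrt p\,2^q$, which is within range.

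The accumulator and its counters take $O(\lceil g/q\rceil(B+q))=O(gB+q)$ bits. The added error is at most $Kq2^{-B-2q}\le2^{-B}$, and it is the same in repeated readings. The proof of Theorem 1 now applies. ∎

## 6. CONCLUSIONS

On high-dimensional quadratics with the rounding quantizer, the factor-$\kappa$ gain from error compensation does not require a word length that grows with $\kappa$. A constant number of memory bits per coordinate gives a residual of optimal order together with a nearly optimal convergence rate.

The construction needs exact gradients, and its constants are too large for meaningful simulations. We have not proved that order $d$ bits are necessary. Whether a deterministic or practical compensator can achieve the same guarantee remains open.
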